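\documentclass{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Hidden homophily and a sample size barrier\\ for sparse graph convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Athreya and R\"ollin clump $N$ steps of a Markov referral chain into $n$ bins and show that the resulting sparse graph converges to the underlying graphon. We ask how large $N$ must be if the sample is only stationary and strongly mixing, with coefficients at most $e^{-h(k)}$ and no repeated labels. For regular $h$ with $200\log\log k\le h(k)=o(\log k)$, we construct a sample whose graph fails to converge to its graphon at $N=n\exp(c\log n/h(n))$. If also $h(k)\le\log k/(\log\log k)^3$, this is optimal up to the constant $c$ for convergence in probability in the sparse range $N=o(n^2)$.
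\end{abstract}

\section{Introduction}

In respondent driven sampling, due to Heckathorn (1997), the participants of a study recruit further participants among their acquaintances. Athreya and R\"ollin (2017) proposed to recover the network from such a sample by sorting $N$ successive participants into $n$ bins, and joining two bins whenever a referral passes between them. They proved that this graph, suitably scaled, converges almost surely in cut norm to the graphon behind the referrals. Their sample is a stationary Markov chain whose transition density is bounded below and dominated, and $N$ is of order $n^{1+a}$ with $0<a<1$.

The Markov property is a fragile assumption, because homophily in unrecorded traits destroys it; see Verdery et al.\ (2015). The dense model of Athreya and R\"ollin (2016) needs only an ergodic sample, but ergodicity is too weak even for estimating a density (Adams and Nobel, 1998). Strong mixing is the usual intermediate condition. Since $N/n\to\infty$ suffices for independent referrals, one might expect the same for samples that mix at any reasonable rate.

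We show that this is false. Let $h$ be non-decreasing, with $h(k)/\log k$ decreasing to zero and $h(k)\ge200\log\log k$. Our main result is a stationary sample, with uniformly distributed consecutive pairs and mixing coefficients at most $e^{-h(k)}$, whose graph has an unexpectedly sparse cut for infinitely many $n$ although
\[
\log(N/n)\asymp\frac{\log n}{h(n)}.
\]
The histogram of the sample is consistent, so the failure cannot be seen from the sizes of the bins. Conversely, if $h(k)\le\log k/(\log\log k)^3$ and $N=o(n^2)$, then a larger constant in this relation gives convergence in probability, for every graphon and every stationary sample with this mixing rate and no repeated labels. For polynomial mixing rates we obtain only an upper bound.

To our knowledge, earlier work on graphs traced by a sample concerns Markovian sampling; see also Barber and Long (2013), Frieze et al.\ (2018) and Chen and Wang (2026). The uniform law of Nobel and Dembo (1993) and the matrix inequality of Banna, Merlev\`ede and Youssef (2016) assume absolute regularity, under which our example is impossible. Superposing independent processes on separated scales is a familiar way to build mixing counterexamples; compare Herrndorf (1983). The new ingredient is the process at a single scale. It favours one cut throughout the sample, yet neither its past nor its future can single out that cut.

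Section~2 collects notation and standard inequalities, and Section~3 contains the model and the two theorems. We prove them in Sections~4 and~5, and close with remarks and open problems in Section~6.

\section{Sparse graphs and strong mixing}

\paragraph{Matrix norms.}
We write $\|B\|$ for the operator norm, $\|B\|_p$ for the Schatten $p$-norm, and $\|B\|_{(k)}$ for the average of the $k$ largest singular values. The last is a norm. It is bounded by $\|B\|$ and by $k^{-1/p}\|B\|_p$, it does not increase when $B$ is multiplied by an orthogonal projection, and fewer than $k$ singular values exceed it. For $A,B\succeq0$ and $p\ge2$, the Araki--Lieb--Thirring inequality (Araki, 1990) gives
\begin{equation}\label{alt}
\|A^{1/2}B^{1/2}\|_p^p\le\tr(A^{p/2}B^{p/2}).
\end{equation}

\paragraph{Graphons.}
A graphon is a symmetric integrable function $\kappa:[0,1]^2\to[0,\infty)$; see Borgs et al.\ (2019) for background. The cut norm of an integrable $f$ is $\|f\|_\square=\sup_{S,T}|\int_{S\times T}f|$. Divide $[0,1]$ into $n$ equal intervals, called bins. An $n\times n$ matrix $B$ then defines a step function $\kappa_B$, and
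\begin{equation}\label{cut}
\|\kappa_B\|_\square\le\min\Big\{n^{-1}\|B\|,\ n^{-2}\sum_{i,j}|B_{ij}|\Big\}.
\end{equation}
We identify a graph with its adjacency matrix.

\paragraph{Strong mixing.}
For two $\sigma$-fields, $\alpha(\mathcal A,\mathcal B)$ is the supremum of $|\PP[A\cap B]-\PP[A]\PP[B]|$ over $A\in\mathcal A$ and $B\in\mathcal B$. For a stationary sequence $X$, we let $\alpha_X(k)$ be this coefficient for $(X_m)_{m\le0}$ and $(X_m)_{m\ge k}$. If $U$ and $V$ take values in a Hilbert space, are measurable with respect to $\mathcal A$ and $\mathcal B$, and have norms at most $a$ and $b$, then
\begin{equation}\label{dp}
|\E\langle U,V\rangle-\langle\E U,\E V\rangle|\le10\,ab\,\alpha(\mathcal A,\mathcal B)
\end{equation}
(Dehling and Philipp, 1982, Lemma~2.2). If $Y^{(1)},Y^{(2)},\dots$ are independent stationary sequences and $X_m$ is a fixed function of $(Y^{(i)}_m)_{i\ge1}$, then
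\begin{equation}\label{sub}
\alpha_X(k)\le\sum_i\alpha_{Y^{(i)}}(k)
\end{equation}
(Bradley, 2005, Theorem~5.1).

\section{Model and main results}

\subsection{Constructing a graph from a stationary sample}

Let $X=(X_m)_{m\in\mathbb Z}$ be a stationary sequence of labels in $[0,1]$, and let $N=N(n)$. The graph $G_n$ has the $n$ bins as vertices. Two different bins are joined if, for some $1\le m\le N$, one contains $X_{m-1}$ and the other contains $X_m$. For a graphon $\kappa$ with integral one, put
\[
d_n=\Big\|\frac{n^2}{2N}\kappa_{G_n}-\kappa\Big\|_\square .
\]
This is the quantity studied by Athreya and R\"ollin (2017), whose proof gives each edge the weight $1/2$.

\subsection{Main results}

We call a function $h$ a \emph{rate} if, for all large $k$, it is non-decreasing, $h(k)/\log k$ is non-increasing, and $h(k)\ge200\log\log k$. We use two assumptions.

\begin{description}
\item[Assumption (S).] The pair $(X_0,X_1)$ has the graphon $\kappa$ as its density, and $\PP[X_0=X_k]=0$ for all $k\ge1$.
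\item[Assumption (M).] For all large $k$, we have $\alpha_X(k)\le e^{-h(k)}$.
\end{description}

The chains of Athreya and R\"ollin (2017) satisfy both, for every rate $h$. We have not tried to optimise the numerical constants below.

\begin{theorem}\label{low}
Let $h$ be a rate with $h(k)=o(\log k)$. Suppose that $N\to\infty$ and that, for all large $n$,
\[
N\le n\exp\Big(\frac{\log n}{4000\,h(n)}\Big).
\]
Then there are a stationary sequence $X$, satisfying (M) and satisfying (S) with $\kappa\equiv1$, and integers $n_1<n_2<\cdots$, such that almost surely $d_{n_i}\ge1/30$ for all large $i$.
\end{theorem}

\begin{theorem}\label{up}
Let $h$ be a rate, and let $X$ satisfy (S) and (M). Suppose that $N=o(n^2)$ and that, for all large $n$,
\[
N\ge n\exp\Big(\frac{300\log n}{h(n)}+300(\log\log n)^3\Big).
\]
Then $\E d_n\to0$.
\end{theorem}

For rates with $h(k)\le\log k/(\log\log k)^3$, the critical value of $\log(N/n)$ is therefore of order $\log n/h(n)$. For instance, mixing coefficients $(\log k)^{-b}$ with $b\ge200$ have the critical sample size $n^{1+\Theta(1/(b\log\log n))}$. Coefficients $\exp(-(\log k)^\theta)$ with $0<\theta<1$ have the critical sample size $n\exp(\Theta((\log n)^{1-\theta}))$.

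\section{Proof of Theorem~\ref{low}}

We first build a sequence $Y$ on a finite set $[q]$, where $q$ exceeds a large absolute constant. Let $\lambda$ be a positive multiple of $16$ and let $J\ge1$. Put
\[
D=\lambda J,\qquad r=2^D,\qquad s=\lfloor q/48\rfloor,\qquad T_j=2^js,
\]
and assume that $r\le q^{1/4}$. Split $V=\F_2^D$ into coordinate blocks $V_0\oplus\dots\oplus V_{J-1}$, each of dimension $\lambda$.

\paragraph{Hidden colours.}
Let $u=(u_t)_{t\in\mathbb Z}$ be i.i.d.\ in $V$. For $0\le j<J$, with probability $\lambda/(8T_j)$ the time $t$ is a \emph{$j$-update} and $u_t$ is uniform on $V_j$. With the remaining probability, $u_t=0$. Let $\sigma_0:[q]\to V$ and $\eta_t:[q]\to\F_2$, $t\in\mathbb Z$, be uniformly random, independent of each other and of $u$. Define colourings $\sigma_t$ for all $t\in\mathbb Z$ by
\[
\sigma_t(z)=\sigma_{t-1}(z)+\eta_t(z)u_t .
\]
Each $\sigma_t$ is uniform given all increments, so this process is stationary. It evolves by the same rule in both directions of time.

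\paragraph{Referrals.}
Independently of the colours, let $\omega_m=(\varepsilon_m,x_m,y_{m,1},\dots,y_{m,r})$ be i.i.d.\ uniform on $\{0,1\}\times[q]^{r+1}$. Call step $m$ \emph{homophilous} if $(\varepsilon_{m-1},\varepsilon_m)=(0,1)$. A \emph{match} is an entry $y_{m,i}\ne x_{m-1}$ with $\sigma_m(y_{m,i})=\sigma_m(x_{m-1})$. If step $m$ is homophilous, $x_m\neq x_{m-1}$, and there is a match, let $Y_m$ be the first match. In all other cases let $Y_m=x_m$.

Homophilous steps are never adjacent, so $Y_{m-1}=x_{m-1}$ at such a step. The participant thus lists $r$ acquaintances and prefers one of the same colour.

The sequence $Y$ is stationary, and its law is invariant under permutations of $[q]$. Moreover, $Y_m=Y_{m-1}$ exactly when $x_m=Y_{m-1}$, which has probability $1/q$. Together with the fact that a step is homophilous with probability $1/4$, this gives
\begin{equation}\label{pair}
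(Y_0,Y_1)\text{ is uniform on }[q]^2,\qquad \PP[Y_0=Y_k]\le\tfrac14+\tfrac1q\quad(k\ge1).
\end{equation}

The main task is to show that $\alpha_Y(2)$ is small. We prove that the future sees $\sigma_0$ only through a chain of subspaces, that the largest members of this chain can be ignored, and that the remaining members are far from those seen by the past.

Fix $u$, and let $g$ be a $[0,1]$-valued function of $(Y_m)_{m\ge2}$. Put $\tilde g(\sigma)=\E[g\mid u,\sigma_0=\sigma]$, and expand
\[
\tilde g(\sigma)=\sum_{\xi:[q]\to V}\hat g(\xi)\,(-1)^{\sum_z\langle\xi(z),\sigma(z)\rangle},
\qquad \sum_\xi\hat g(\xi)^2\le1 .
\]
We write $\xi\subset W$ if all values of $\xi$ lie in $W$. For $v\ge0$, let
\[
I^+_v=\spn(u_1,\dots,u_v)^\perp .
\]
If $w\in I_v^+$, then the trait $\langle w,\sigma_t(\cdot)\rangle$ is the same for all $0\le t\le v$. For $\xi\ne0$, let $I^+(\xi)$ be the smallest member $I$ of the chain $(I_v^+)$ with $\xi\subset I$.

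The first lemma says that the Fourier mass of $\tilde g$ is spread evenly within each member of the chain. It is related to the expansion of random walks on subspaces; see Dikstein and Dinur (2019).

\begin{lemma}\label{flag}
For every member $I$ of the chain and every subspace $W$ of $V$,
\[
\sum_{\xi\ne0:\ I^+(\xi)=I,\ \xi\subset W}\hat g(\xi)^2\le2\,\frac{|I\cap W|-1}{|I|}.
\]
\end{lemma}

\begin{proof}
Let $A\in GL(V)$ preserve $\spn(u_1,\dots,u_v)$ for all $v$. We claim that $\tilde g(A\sigma)=\tilde g(\sigma)$.

Starting from $A_0=A$, we construct maps $A_t\in GL(V)$ that preserve $W_{t,v}=\spn(u_{t+1},\dots,u_v)$ for all $v\ge t$ and satisfy
\[
A_t=A_{t-1}+\psi_t(\cdot)u_t,\qquad A_tu_t=u_t,
\]
for some linear functional $\psi_t$. If $u_t=0$, take $\psi_t=0$. Otherwise $A_{t-1}u_t=u_t$, because $A_{t-1}$ preserves $\spn(u_t)$. Let $W^*$ be the largest of the spaces $W_{t,v}$ that does not contain $u_t$. For $w\in W^*$ we have $A_{t-1}w\in W^*\oplus\spn(u_t)$; let $\psi_t(w)$ be the coefficient of $u_t$. Extend $\psi_t$ linearly to $V$ with $\psi_t(u_t)=0$.

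Then $A_t$ is the composition of $A_{t-1}$ with the involution $w\mapsto w+\psi_t(w)u_t$, so it is invertible and fixes $u_t$. If $u_t\notin W_{t,v}$, then $A_t$ preserves $W_{t,v}$ by the choice of $\psi_t$. If $u_t\in W_{t,v}$, then $W_{t,v}=W_{t-1,v}$ is preserved by both factors. This completes the construction.

Now $\sigma'_t=A_t\sigma_t$ satisfies
\[
\sigma'_t=\sigma'_{t-1}+(\eta_t+\psi_t\circ\sigma_{t-1})u_t,
\]
and the bracket is uniform given $\sigma_0,\eta_1,\dots,\eta_{t-1}$. Hence $\sigma'$ is a colour process started at $A\sigma_0$. It has the same colour classes as $\sigma$ at all times, so it produces the same referrals. The claim follows.

Consequently, $\hat g(B\xi)=\hat g(\xi)$ for every $B=A^{\mathsf T}$ in the stabiliser of the chain $(I_v^+)$. Let $I'$ be the next smaller member after $I$, or $\{0\}$ if there is none. The stabiliser preserves $I^+(\xi)$ and acts transitively on $I\setminus I'$. If $I^+(\xi)=I$, then some value of $\xi$ lies in $I\setminus I'$. For uniform $B$ in the stabiliser we obtain
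\[
\PP[B\xi\subset W]\le\frac{|(I\setminus I')\cap W|}{|I\setminus I'|}\le2\,\frac{|I\cap W|-1}{|I|}.
\]
Multiply by $\hat g(\xi)^2$ and sum over all $\xi$ with $I^+(\xi)=I$.
\end{proof}

The second lemma removes the traits that change within $s$ steps. Such a trait is tested only along a subcritical random hypergraph. The parity argument comes from the hidden matching problem and streaming bounds for maximum cut (Gavinsky et al., 2008; Kapralov, Khanna and Sudan, 2015).

\begin{lemma}\label{fast}
We have $\sum_{\xi\not\subset I_s^+}\hat g(\xi)^2\le5Dq^{-3/8}$.
\end{lemma}

\begin{proof}
The space $I_s^+$ is an intersection of at most $D$ hyperplanes $u_t^\perp$ with $1\le t\le s$. It therefore suffices to show, for each such $t$ with $u_t\ne0$, that
\begin{equation}\label{one}
\sum_{\xi\not\subset u_t^\perp}\hat g(\xi)^2\le5\sqrt{r/q}.
\end{equation}

Let $\zeta:[q]\to\F_2$ be uniform and independent of everything else. Replace $\sigma_m$ by $\sigma_m+\zeta u_t$ for $0\le m<t$, keep the later colourings, and let $g^\zeta$ be the resulting value of $g$. This changes $\eta_t$ to $\eta_t+\zeta$ and leaves the other forward increments alone. Hence $\E[g^\zeta\mid\sigma_0,\zeta]=\tilde g(\sigma_0+\zeta u_t)$. By convexity, the left side of \eqref{one} is
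\begin{equation}\label{var}
\E\Var_\zeta\tilde g(\sigma_0+\zeta u_t)\le\E\Var_\zeta\E_\omega g^\zeta ,
\end{equation}
where $\E_\omega$ averages over the $\omega_m$ with $\zeta$ and the whole process $\sigma$ held fixed.

Fix $\sigma$. Call $z$ and $z'$ \emph{similar} at time $m$ if $\sigma_m(z)-\sigma_m(z')\in\{0,u_t\}$. For $0\le m<t$, let $B_m$ consist of $x_{m-1}$ and those $y_{m,i}$ that are similar to it at time $m$. These sets are independent, and we regard them as the edges of a hypergraph on $[q]$.

Flipping $\zeta$ on a connected component changes no match, and so does not change $g^\zeta$. Thus the Fourier coefficient $c_S(\omega)$ of $\zeta\mapsto g^\zeta$ at $S\subset[q]$ vanishes outside the event $E_S$ that every component contains an even number of points of $S$. By the Cauchy--Schwarz inequality and Parseval's identity,
\begin{equation}\label{par}
\Var_\zeta\E_\omega g^\zeta=\sum_{S\ne\emptyset}(\E_\omega c_S)^2
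\le\sum_{S\ne\emptyset}\PP_\omega[E_S]\,\E_\omega c_S^2\le\max_{S\ne\emptyset}\PP_\omega[E_S].
\end{equation}

The size of a similarity class is binomial with mean $2q/r$. Except with probability $sre^{-2q/(3r)}\le\sqrt{r/q}$, all these classes have at most $4q/r$ elements. Assume this, and let $z\ne z'$. If they are not similar at time $m$, they cannot both lie in $B_m$. Otherwise, distinguishing whether one of them is $x_{m-1}$,
\[
\PP_\omega[z,z'\in B_m]\le\frac2q\cdot\frac rq+\frac4r\cdot\frac{r^2}{q^2}=\frac{6r}{q^2}.
\]
Since $t\le q/48$, it follows that
\begin{equation}\label{crit}
\sum_m\PP_\omega[z,z'\in B_m]\le\frac r{8q},\qquad
\sum_m\sum_{z'\ne z}\PP_\omega[z,z'\in B_m]\le\frac12 .
\end{equation}
A shortest path uses distinct edges $B_m$. Summing over paths, two given points are therefore connected with probability at most $\sum_{k\ge0}2^{-k}r/(8q)=r/(4q)$.

Let $k_0=\lceil\sqrt{q/r}\rceil$. On $E_S$, each point of $S$ is connected to another point of $S$. If $1\le|S|\le k_0$, this gives $\PP_\omega[E_S]\le\sqrt{r/q}$. If $|S|>k_0$, choose $S'\subset S$ of size $k_0$. On $E_S$ we then have
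\[
Z:=\sum_m|B_m\cap S'|\,\mathbf 1\{|B_m|\ge2\}\ge k_0 .
\]
By \eqref{crit} and independence, $\E_\omega Z\le k_0/2$ and $\Var_\omega Z\le k_0/2+k_0^2r/(8q)\le k_0$. Chebyshev's inequality gives $\PP_\omega[E_S]\le4/k_0\le4\sqrt{r/q}$. With \eqref{var} and \eqref{par}, this proves \eqref{one}.
\end{proof}

For the past, put $I_v^-=\spn(u_0,u_{-1},\dots,u_{1-v})^\perp$. Both lemmas hold, with the same proofs, for functions of $(Y_m)_{m\le0}$ and the chain $(I_v^-)$. Each $u_t$ lies in a single block, so $I_v^\pm=\bigoplus_jI_{v,j}^\pm$ with $I_{v,j}^\pm=I_v^\pm\cap V_j$.

Let $\mathcal G$ be the event that, for all $j$ and both signs,
\[
\dim I^\pm_{T_j,j}\le15\lambda/16\qquad\text{and}\qquad\dim I^\pm_{2T_j,j}\ge\lambda/2 .
\]
By Chernoff's bounds, there are fewer than $\lambda/16$ $j$-updates in $T_j$ steps with probability at most $e^{-\lambda/64}$, and more than $\lambda/2$ in $2T_j$ steps with probability at most $e^{-\lambda/12}$. Also, $\lambda/16$ uniform vectors of $V_j$ are linearly dependent with probability at most $2^{-15\lambda/16}$. Hence
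\begin{equation}\label{good}
\PP[\mathcal G^c]\le6Je^{-\lambda/64}.
\end{equation}

The third lemma compares the two chains. At every time scale, one of the blocks keeps them apart.

\begin{lemma}\label{mix}
There is an absolute constant $C_0$ such that
\[
\alpha_Y(2)\le C_0J^3e^{-\lambda/64},\qquad\alpha_Y(k)\le qe^{-k/q^2}\quad(k\ge2).
\]
\end{lemma}

\begin{proof}
Let $f$ and $g$ be indicators of events determined by $(Y_m)_{m\le0}$ and $(Y_m)_{m\ge2}$. They use disjoint sets of the $\eta_m$ and $\omega_m$, so they are independent given $u$ and $\sigma_0$. The coefficients $\hat f(0)$ and $\hat g(0)$ are functions of $(u_t)_{t\le0}$ and $(u_t)_{t\ge1}$ respectively, and are therefore independent. Thus
\begin{equation}\label{cov}
\operatorname{Cov}(f,g)=\E R,\qquad R=\sum_{\xi\ne0}\hat f(\xi)\hat g(\xi),\qquad|R|\le1 .
\end{equation}

For subspaces $I$ and $I'$, put $\Theta(I,I')=(|I\cap I'|-1)/\sqrt{|I||I'|}$. Lemma~\ref{fast} controls the terms with $\xi\not\subset I_s^-\cap I_s^+$. We group the other terms by the pair $(I^-(\xi),I^+(\xi))$, and apply the Cauchy--Schwarz inequality and Lemma~\ref{flag} in each group. This gives
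\begin{equation}\label{R}
|R|\le2\sqrt{5D}\,q^{-3/16}+2(D+1)^2\max_{v,v'\ge s}\Theta(I_{v'}^-,I_v^+).
\end{equation}

Let $\Theta_j$ be the sum of $\Theta(U^-,U^+)$ over the distinct pairs of members $U^\pm$ of the chains $(I^\pm_{v,j})_v$ in which at least one space has dimension at most $15\lambda/16$. We claim that, on $\mathcal G$,
\begin{equation}\label{theta}
\Theta(I_{v'}^-,I_v^+)\le\sum_j\Theta_j+2^{-\lambda/4}\qquad(v,v'\ge s).
\end{equation}
By symmetry, assume $v\ge v'$. Let $j^*$ be the largest $j<J$ with $T_j\le v$. We count the non-zero vectors of $I_{v'}^-\cap I_v^+$, using the bound $|U\cap U'|\le\sqrt{|U||U'|}$ in all blocks but one.

For $j\le j^*$, the vectors with non-zero component in $V_j$ contribute at most $\Theta(I^-_{v',j},I^+_{v,j})$. This is at most $\Theta_j$, because $v\ge T_j$. There are further vectors only if $j^*<J-1$, in which case $v<2T_{j^*}$. Their component in $V_{j^*}$ is zero, so they contribute at most $|I^+_{v,j^*}|^{-1/2}\le2^{-\lambda/4}$. This proves \eqref{theta}.

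The two chains in $V_j$ are independent, and their laws are invariant under $GL(V_j)$. For fixed $U^\pm\subset V_j$ and uniform $B\in GL(V_j)$,
\[
\E\,\Theta(U^-,BU^+)=\frac{(|U^-|-1)(|U^+|-1)}{(2^\lambda-1)\sqrt{|U^-||U^+|}}\le2^{-\lambda}\sqrt{|U^-||U^+|}.
\]
Hence $\E\Theta_j\le(\lambda+1)^22^{-\lambda/32}$. Since $D=\lambda J$ and $q\ge2^{4\lambda}$, the first assertion follows from \eqref{good}--\eqref{theta}.

Finally, suppose that $g$ depends only on $(Y_m)_{m\ge k}$. If $I_k^+=\{0\}$, then $\sigma_k$ is uniform whatever $\sigma_0$ is, so $\tilde g$ is constant and $R=0$. Every $w\ne0$ satisfies $\PP[\langle w,u_t\rangle=1]\ge\lambda/(16T_{J-1})\ge q^{-2}$. Thus $\PP[I_k^+\ne\{0\}]\le re^{-k/q^2}$, which gives the second assertion.
\end{proof}

The fourth lemma shows that one trait nevertheless survives for $T_{J-1}$ steps and produces a sparse cut.

\begin{lemma}\label{sparse}
Let the parameters vary so that $\lambda\to\infty$, $N\to\infty$ and $N\le T_{J-1}$. With probability tending to one, there is a set $S\subset[q]$ with $|S|(q-|S|)\ge0.249q^2$ such that at most $0.43N$ of the steps $(Y_{m-1},Y_m)$, $1\le m\le N$, pass between $S$ and its complement.
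\end{lemma}

\begin{proof}
On $\mathcal G$ there is a non-zero $w\in I_N^+$. Then $S=\{z:\langle w,\sigma_0(z)\rangle=0\}$ is a union of $r/2$ colour classes at each time $0,\dots,N$. Since $q/r\ge q^{3/4}$ and $N\le q^2$, Chernoff's bound shows that, with probability tending to one, all classes at these times have size $(1+o(1))q/r$. Condition on such colours, so that $|S|=(1/2+o(1))q$.

A homophilous step with a match never crosses the cut. The probability of having no match is $(1-(1+o(1))/r)^r=e^{-1}+o(1)$. All other steps go to the independent uniform point $x_m$. So a step crosses with probability
\[
\frac12\Big(\frac34+\frac1{4e}\Big)+o(1)<0.421+o(1).
\]
Whether step $m$ crosses depends only on $\omega_{m-2},\omega_{m-1},\omega_m$. The number of crossings thus has variance $O(N)$, and Chebyshev's inequality applies.
\end{proof}

It remains to use independent copies of this construction as the digits of the labels.

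\begin{proof}[Proof of Theorem~\ref{low}]
Put $n_0=1$. Given $n_{i-1}$, choose a large integer $q=q_i\ge n_{i-1}$ and set $n_i=n_{i-1}q$. Let $Y^{(i)}$ be an independent sequence as above, with
\[
\lambda=16\lceil24h(q)\rceil,\qquad J=\Big\lfloor\frac{\log_2q}{4\lambda}\Big\rfloor .
\]
Then $r\le q^{1/4}$, and both $\lambda$ and $J$ tend to infinity with $q$. The following estimates hold once $q$ is large enough.

Since $C_0J^3\le e^{h(q)}$, Lemma~\ref{mix} gives $\alpha_{Y^{(i)}}(2)\le e^{-5h(q)}$. Let $k\ge2$ lie in the range where $h$ has the properties of a rate. If $k\le q^4$, then $h(k)\le4h(q)$. If $k>q^4$, then $\alpha_{Y^{(i)}}(k)\le ke^{-\sqrt k}$, while $h(k)=O(\log k)$. In both cases,
\begin{equation}\label{each}
\alpha_{Y^{(i)}}(k)\le2^{-i}e^{-h(k)}.
\end{equation}

Next, $\lambda\le400h(q)$ and $\log q/h(q)\to\infty$, so
\[
N(n_i)\le n_{i-1}q\exp\Big(\frac{\log q}{2000h(q)}\Big)\le\frac s4\exp\Big(\frac{\log q}{1600h(q)}\Big)\le T_{J-1}.
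\]
We may therefore assume that the conclusion of Lemma~\ref{sparse} holds for $Y^{(i)}$ and $N(n_i)$ with probability at least $1-2^{-i}$.

Define $X_m=\sum_{i\ge1}(Y_m^{(i)}-1)/n_i$. Assumption (S) with $\kappa\equiv1$ follows from \eqref{pair} and independence. Assumption (M) follows from \eqref{sub} and \eqref{each}.

Almost surely, the bin of $X_m$ among $n_i$ bins determines $Y_m^{(i)}$. By the Borel--Cantelli lemma, for all large $i$ there is thus a union $S$ of bins such that $S\times S^c$ has measure at least $0.249$, and $G_{n_i}$ has at most $0.43N(n_i)$ edges between $S$ and $S^c$. Hence $d_{n_i}\ge0.249-0.215>1/30$.
\end{proof}

\section{Proof of Theorem~\ref{up}}

We cut the sample into blocks that are so short that few bins are visited twice. After these visits are removed, each block has an adjacency matrix of bounded norm, and we need a law of large numbers for such matrices.

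Call a stationary sequence of matrices \emph{$\delta$-mixing} if its strong mixing coefficient at lag one is at most $\delta$. We write $\bar M_K=K^{-1}\sum_{t=1}^KM_t$. The first lemma treats positive matrices with small mean. It uses a block matrix argument as in Kittaneh (1997).

\begin{lemma}\label{psd}
Let $(Q_t)$ be a $\delta$-mixing sequence of $d\times d$ matrices with $0\preceq Q_t\preceq\mathrm{Id}$ and $\|\E Q_t\|\le\mu$, where $\mu>0$. For $p\ge3$, $j\ge1$ and $1\le k\le d$,
\[
\E\|\bar Q_{2^j}\|_{(k)}\le(3/4)^j(d/k)^{1/p}+10j\,8^p(\delta+\sqrt\mu).
\]
\end{lemma}

\begin{proof}
Put $a_i=(3/4)^id^{1/p}$. To each dyadic interval of length $2^i$ we attach a positive semidefinite matrix. It will be a fixed function of the $Q_t$ in the interval, be dominated by their average, and have $p$-norm at most $a_i$. For $i=0$ we take $Q_t$.

Given the matrices of two adjacent intervals of length $2^i$, set their eigenvalues below $\sqrt\mu$ to zero, and call the results $A$ and $B$. Attach $(A+B)/2$ to the union if
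\begin{equation}\label{test}
\tr(A^{p/2}B^{p/2})\le(a_i/8)^p,
\end{equation}
and attach $0$ otherwise. The matrix $A+B$ has the same non-zero eigenvalues as
\[
\begin{pmatrix}A&A^{1/2}B^{1/2}\\B^{1/2}A^{1/2}&B\end{pmatrix}.
\]
Separate the diagonal blocks from the others and use \eqref{alt}. Under \eqref{test}, this gives $\|(A+B)/2\|_p\le2^{1/p}\cdot\frac9{16}a_i\le a_{i+1}$, as required.

Let $A'$ be an independent copy of $A$. Expanding in the two eigenbases and using $2(xy)^{p/2}\le x^{p-1}y+xy^{p-1}$, we obtain
\[
\E\tr\big(A^{p/2}(A')^{p/2}\big)\le\tr(\E A^{p-1}\,\E A)\le\mu\,\E\tr A^{p-1}\le\sqrt\mu\,a_i^p .
\]
The matrices $A^{p/2}$ and $B^{p/2}$ have the same law and Hilbert--Schmidt norm at most $a_i^{p/2}$. By \eqref{dp} and Markov's inequality, \eqref{test} therefore fails with probability at most $8^p(10\delta+\sqrt\mu)$.

Each level thus adds at most $\sqrt\mu+8^p(10\delta+\sqrt\mu)$ to the expected operator distance between the average and the attached matrix. The final attached matrix has $(k)$-norm at most $k^{-1/p}a_j$, and the lemma follows.
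\end{proof}

The second lemma deals with centred matrices. We apply Lemma~\ref{psd} to the projections onto their leading eigenvectors, after splitting off the directions in which these projections have a large mean.

\begin{lemma}\label{lln}
Let $n$ be large, $L=\log\log n$ and $80L\le b\le\log n$. Let $(M_t)$ be an $e^{-b}$-mixing sequence of symmetric $n\times n$ matrices with $\E M_t=0$ and $\|M_t\|\le1$. If $\log K\ge150(b^{-1}\log n+L^3)$, then $\E\|\bar M_K\|\le(\log n)^{-2}$.
\end{lemma}

\begin{proof}
For $K\ge1$ and $\varphi\ge0$, put
\[
F(K,\varphi)=\sup_P\E\|P\bar M_KP\|_{(\lceil e^{-\varphi}\rank P\rceil)},
\]
where $P$ runs over the non-zero deterministic orthogonal projections. By \eqref{dp}, $\E\|P\bar M_KP\|_2^2\le(K^{-1}+10e^{-b})\rank P$. Hence
\begin{equation}\label{base}
F(K,\varphi)\le e^{\varphi/2}(K^{-1}+10e^{-b})^{1/2}.
\end{equation}
We claim that, for $j\ge1$, $30\le\varphi\le b$ and $0\le\varphi'\le j\varphi/100$,
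\begin{equation}\label{step}
F(2^jK,\varphi')\le4\log n\,\big(F(K,\varphi)+e^{-j/12}+5\sqrt j\,e^{-\varphi/8}\big).
\end{equation}

Let $H_t$ be the average of the $t$th group of $K$ matrices. For the proof of the claim, a bar denotes the average over $1\le t\le2^j$. Fix $P_0=P$ and put $k=\lceil e^{-\varphi'}\rank P\rceil$. Given $P_i\ne0$, set
\[
\theta_{i,t}=\|P_iH_tP_i\|_{(\lceil e^{-\varphi}\rank P_i\rceil)} .
\]
Let $\Pi_{i,t}$ be the spectral projection of $P_iH_tP_i$ for the eigenvalues of modulus greater than $\theta_{i,t}$. Its rank is at most $e^{-\varphi}\rank P_i$. Let $P_{i+1}\preceq P_i$ be the spectral projection of $\E\Pi_{i,1}$ for the eigenvalues greater than $2e^{-\varphi}$. Then $\rank P_{i+1}\le\frac12\rank P_i$, so at most $1+\log_2n\le2\log n$ of the $P_i$ are non-zero. With $\Delta_i=P_i-P_{i+1}$, we have
\[
P\bar HP=\sum_i(\Delta_i\bar HP_i+P_{i+1}\bar H\Delta_i),
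\qquad\text{so}\qquad
\|P\bar HP\|_{(k)}\le2\sum_i\|\Delta_i\bar HP_i\|_{(k)} .
\]

Fix $i$, and put $Z_t=\Delta_i\Pi_{i,t}P_iH_tP_i$ and $Q_t=\Delta_i\Pi_{i,t}\Delta_i$. Then $\|\Delta_iH_tP_i-Z_t\|\le\theta_{i,t}$ and $\bar Z\bar Z^{\mathsf T}\preceq\overline{ZZ^{\mathsf T}}\preceq\bar Q$. By concavity of the square root,
\[
\E\|\Delta_i\bar HP_i\|_{(k)}\le F(K,\varphi)+\big(\E\|\bar Q\|_{(k)}\big)^{1/2}.
\]
We have $\|\E Q_t\|\le2e^{-\varphi}$. Lemma~\ref{psd}, applied on the range of $P$ with $p=\varphi/10$, gives $\E\|\bar Q\|_{(k)}\le e^{-j/6}+25je^{-\varphi/4}$. This proves \eqref{step}.

Next we find $K_1$ such that
\begin{equation}\label{mid}
\log K_1\le40L^3,\qquad F(K_1,b/2)\le(\log n)^{-4}.
\end{equation}
Put $\varphi_0=\frac12\min\{b,L^3\}$ and $K_0=\lceil e^{2\varphi_0}\rceil$. By \eqref{base}, $F(K_0,\varphi_0)\le4e^{-\varphi_0/2}$. If $b\le L^3$, take $K_1=K_0$. Otherwise, apply \eqref{step} $\lceil L\rceil$ times, with $j=\lceil50L^2\rceil$ and $\varphi'=\min\{e\varphi,b/2\}$. Since $b\le e^L$, we arrive at $\varphi=b/2$. The resulting $K_1$ satisfies $\log K_1\le40L^3$, and
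\[
F(K_1,b/2)\le(4e^L)^{L+1}(L+1)\big(4e^{-L^3/4}+e^{-4L^2}+5\sqrt j\,e^{-L^3/16}\big)\le(\log n)^{-4}.
\]

Finally, apply \eqref{step} to \eqref{mid} with $j=\lceil200b^{-1}\log n+50L\rceil\le\log n$ and $\varphi'=\log n$. Taking $P=\mathrm{Id}$ and $K_2=2^jK_1$, we get $\E\|\bar M_{K_2}\|\le12(\log n)^{-3}$. Any $K$ as in the statement satisfies $K\ge K_2(\log n)^3$. Dividing it into groups of length $K_2$ and a remainder gives $\E\|\bar M_K\|\le13(\log n)^{-3}\le(\log n)^{-2}$.
\end{proof}

The third lemma bounds repeated visits, by a doubling argument of the kind used for variances of mixing sums. Let $z_m$ be the bin of $X_m$. A \emph{repeat} in a finite sequence is a term equal to an earlier one.

\begin{lemma}\label{rep}
Assume (S) and (M), and let $\ell=\ell(n)\to\infty$. If $\ell=o(n)$, then $(z_m)_{1\le m\le\ell}$ has $o(\ell)$ repeats in expectation. If $\ell=o(n^2)$, the same holds for the unordered pairs $(\{z_{m-1},z_m\})_{1\le m\le\ell}$.
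\end{lemma}

\begin{proof}
In either case, let $(p_x)$ be the law of one term, and let $\rho(k)$ be the expected number of repeats among $k$ consecutive terms. The repeats among $2k$ terms are those within the two halves, and one more for each value common to both. Omit the first $g=\lceil\sqrt k\rceil$ terms of the second half, and apply \eqref{dp} to the indicator vectors of the two sets of values. This gives
\[
\rho(2k)\le2\rho(k)+g+10k\,\alpha_X(g)+\sum_x\min\{1,kp_x\}^2 .
\]
Fix $i_0$, and let $\ell\le2^{i_1}<2\ell$. Dividing by $2k$ and iterating, we obtain
\[
\frac{\rho(\ell)}{2\ell}\le\frac{\rho(2^{i_1})}{2^{i_1}}
\le\rho(2^{i_0})+\sum_{i\ge i_0}\big(2^{-i/2}+5\alpha_X(\lceil2^{i/2}\rceil)\big)+2\sum_xp_x\min\{1,2\ell p_x\}.
\]

The first term tends to zero as $n\to\infty$, because the labels are almost surely distinct. For the last term, fix $\epsilon>0$. At most $2\ell/\epsilon$ values have $2\ell p_x>\epsilon$. They correspond to a set of Lebesgue measure $o(1)$ in $[0,1]$ or $[0,1]^2$, which has probability $o(1)$ by (S). So the last term tends to zero as well. The series converges by (M), and we let $i_0\to\infty$.
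\end{proof}

\begin{proof}[Proof of Theorem~\ref{up}]
Let $e_1,\dots,e_n$ be the standard basis vectors, and put
\[
W_m=e_{z_{m-1}}e_{z_m}^{\mathsf T}+e_{z_m}e_{z_{m-1}}^{\mathsf T},\qquad W=\sum_{m=1}^NW_m .
\]
The function $\frac{n^2}{2N}\kappa_{\E W}$ is obtained by averaging $\kappa$ over pairs of bins, so it tends to $\kappa$ in $L_1$. By Lemma~\ref{rep} and because $\PP[z_0=z_1]\to0$, the expected entrywise $\ell_1$-distance between $W$ and $G_n$ is $o(N)$. In view of \eqref{cut}, it remains to bound $W-\E W$.

Put $\ell=\lfloor n/\log n\rfloor$ and $K=\lfloor N/(2\ell)\rfloor$, so that $K\ge N/n$ for large $n$. Block $t$ consists of the steps $(t-1)\ell<m\le t\ell$. Let $A_t$ be the sum of $W_m$ over those steps of the block for which $z_{m-1}$ and $z_m$ each occur only once among $z_{(t-1)\ell},\dots,z_{t\ell}$. Its row sums are at most $2$, so $\|A_t\|\le2$. By Lemma~\ref{rep}, the expected entrywise $\ell_1$-distance between $W$ and $\sum_{t\le2K}A_t$ is $o(N)$.

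Let $M_t=(A_t-\E A_t)/4$. Its even and its odd terms each form an $\alpha_X(\ell)$-mixing sequence, and $h(\ell)\ge h(n)/2$. Lemma~\ref{lln} applies to both with $b=\min\{h(n)/2,\log n\}$. By \eqref{cut},
\[
\frac{n^2}{2N}\E\|\kappa_{W-\E W}\|_\square\le o(1)+\frac n{2N}\cdot\frac{8K}{(\log n)^2}\longrightarrow0 .\qedhere
\]
\end{proof}

\section{Discussion}

We end with two remarks on the nature of the example, and with some questions.

\paragraph{The sizes of the bins.}
Under (S) and (M), the histogram of the sample is consistent in $L_1$ as soon as $N/n\to\infty$. To see this, take blocks of length $\ell=\lfloor n/\log n\rfloor$, and let $v_t$ be the indicator vector of the bins visited in block $t$. By Lemma~\ref{rep}, the vector of bin counts is within $o(N)$ of $\sum_{t\le N/\ell}v_t$ in expected $\ell_1$-distance. By \eqref{dp} and the Cauchy--Schwarz inequality,
\[
\frac1{N^2}\E\Big|\sum_{t\le N/\ell}(v_t-\E v_t)\Big|_{\ell_1}^2\le\frac{3n}N+\frac{10n}{\ell}\alpha_X(\ell)\longrightarrow0 .
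\]
So when $N/n\to\infty$, the sample of Theorem~\ref{low} represents the population correctly and misrepresents its network.

\paragraph{Absolute regularity.}
Suppose that $X$ satisfies (S) and (M) and is also absolutely regular, with coefficients $\beta(g)$. Split the steps into residue classes modulo $g+1$. By the coupling of Berbee (1979), the pairs in each class can be replaced by independent ones, changing an expected proportion of at most $\beta(g)$. Hoeffding's inequality and a union bound over the $4^n$ cuts then bound the expected centred error by $O(\sqrt{gn/N}+\beta(g))$. This is a blocking argument in the spirit of Nobel and Dembo (1993). It shows that the sample of Theorem~\ref{low} cannot be absolutely regular when $N/n\to\infty$.

\paragraph{Open problems.}
\begin{enumerate}
\item[(1)] If $\alpha_X(k)=O(k^{-\gamma})$ for some $\gamma>0$, Theorem~\ref{up} requires $\log(N/n)$ of order $(\log\log n)^3$, and Theorem~\ref{low} does not apply. Is $N/n\to\infty$ enough in this case? By Theorem~\ref{low}, it is not enough for any rate with $h(k)=o(\log k)$.
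\item[(2)] Is there a single critical value of $h(n)\log(N/n)/\log n$ in the range where the two theorems match?
\item[(3)] Theorem~\ref{up} gives convergence in mean. For which rates does the same threshold govern almost sure convergence?
\end{enumerate}

\section*{References}
\small
\begin{description}\setlength{\itemsep}{0pt}
\item Adams, T.~M. and Nobel, A.~B. (1998). On density estimation from ergodic processes. \emph{Ann. Probab.} 26, 794--804.
\item Araki, H. (1990). On an inequality of Lieb and Thirring. \emph{Lett. Math. Phys.} 19, 167--170.
\item Athreya, S. and R\"ollin, A. (2016). Dense graph limits under respondent-driven sampling. \emph{Ann. Appl. Probab.} 26, 2193--2210.
\item Athreya, S. and R\"ollin, A. (2017). Respondent driven sampling and sparse graph convergence. arXiv:1705.02731.
\item Banna, M., Merlev\`ede, F. and Youssef, P. (2016). Bernstein type inequality for a class of dependent random matrices. \emph{Random Matrices Theory Appl.} 5. arXiv:1504.05834.
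\item Barber, B. and Long, E. (2013). Random walks on quasirandom graphs. \emph{Electron. J. Combin.} 20. arXiv:1211.3296.
\item Berbee, H. (1979). \emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematisch Centrum, Amsterdam.
\item Borgs, C., Chayes, J.~T., Cohn, H. and Zhao, Y. (2019). An $L^p$ theory of sparse graph convergence~I. \emph{Trans. Amer. Math. Soc.} 372, 3019--3062.
\item Bradley, R.~C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surv.} 2, 107--144.
\item Chen, Y. and Wang, Y. (2026). Note on the trace of random walks on pseudorandom graphs. arXiv:2602.10970.
\item Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. \emph{Ann. Probab.} 10, 689--701.
\item Dikstein, Y. and Dinur, I. (2019). Agreement testing theorems on layered set systems. \emph{Proc. FOCS 2019}.
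\item Frieze, A., Krivelevich, M., Michaeli, P. and Peled, R. (2018). On the trace of random walks on random graphs. \emph{Proc. Lond. Math. Soc.} 116. arXiv:1508.07355.
\item Gavinsky, D., Kempe, J., Kerenidis, I., Raz, R. and de Wolf, R. (2008). Exponential separation for one-way quantum communication complexity, with applications to cryptography. \emph{SIAM J. Comput.} 38, 1695--1708.
\item Heckathorn, D.~D. (1997). Respondent-driven sampling: a new approach to the study of hidden populations. \emph{Social Problems} 44, 174--199.
\item Herrndorf, N. (1983). Stationary strongly mixing sequences not satisfying the central limit theorem. \emph{Ann. Probab.} 11, 809--813.
\item Kapralov, M., Khanna, S. and Sudan, M. (2015). Streaming lower bounds for approximating MAX-CUT. \emph{Proc. SODA 2015}.
\item Kittaneh, F. (1997). Norm inequalities for certain operator sums. \emph{J. Funct. Anal.} 143, 337--348.
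\item Nobel, A. and Dembo, A. (1993). A note on uniform laws of averages for dependent processes. \emph{Statist. Probab. Lett.} 17, 169--172.
\item Verdery, A.~M., Mouw, T., Bauldry, S. and Mucha, P.~J. (2015). Network structure and biased variance estimation in respondent driven sampling. \emph{PLoS ONE} 10. arXiv:1309.5109.
\end{description}

\end{document}
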